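\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ave}[1]{{#1}^{ave}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[Concave envelopes for series-parallel reductions]{Concave envelopes for reliability reductions of series-parallel graphs of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact methods for designing reliable networks need concave overestimators of the functions produced by series and parallel reductions. Barrera, Moreno, Mu\~noz and Romero found the concave envelope for two edges in series, over boxes with zero lower bounds.

We extend their formula to any number of edges in series. The resulting envelope has a second-order cone representation of linear size, and it can improve on repeated use of the two-edge formula by a factor linear in the number of edges. We then describe the envelope for every series-parallel graph and every box by an exact recursion on univariate functions. When the minimal cuts between the terminals have bounded size, this gives the envelope and a cutting plane in time polynomial in the input length and in the number of correct bits. The condition on the cuts is sharp. The problem is $\mathcal{NP}$-hard on every efficiently constructible family in which their size grows, and under the Exponential Time Hypothesis the exponent of the running time must grow at least linearly with it.
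\end{abstract}

\maketitle

\section{Introduction}

Choosing the links of a network so that it is likely to survive random failures is a basic task in network design. The usual measure of success is the \emph{all-terminal reliability}, the probability that the graph stays connected when its edges fail independently. This quantity is hard to compute in general~\cite{PB}. On a series-parallel graph it can be found in linear time with the reductions of Satyanarayana and Wood~\cite{SW}, which replace a two-terminal subgraph by one equivalent edge. We call the reliability of this edge the \emph{reduced reliability} of the subgraph.

Barrera, Moreno, Mu\~noz and Romero~\cite{BMMR} turned these reductions into a mixed-integer nonlinear model and relaxed each reduction separately. Two edges in parallel are handled by the McCormick inequalities~\cite{McC}. For two edges in series, their main theorem gives the concave envelope of $xy/(x+y-xy)$ over $[0,U_x]\times[0,U_y]$. That theorem does not cover the positive lower bounds created by branching. It also treats only one reduction at a time, and a composition of envelopes is usually weaker than the envelope of the composition.

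General convexification results settle only part of these questions. In two variables, envelopes over arbitrary boxes can be evaluated through auxiliary optimization problems, as shown by Jach, Michaels and Weismantel~\cite{JMW} and by Locatelli and Schoen~\cite{LS}. In higher dimension, the closest result is the formula of Barrera, Moreno and Mu\~noz~\cite{BMM} for functions that are convex along rays and concave on the facets of the domain. For $n\ge3$ edges in series, the facet condition holds only when all upper bounds are at most $1/(n-1)$, which excludes reliable links. Tawarmalani, Richard and Xiong~\cite{TRX} obtain envelopes by sorting the coordinates, in particular for supermodular functions whose envelope is determined by the vertices of the box. The series function lacks this last property. Edges in parallel lead to a multilinear monomial, whose convex hull is known on special boxes; see~\cite{LSS} for a recent example.

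Here we study the envelope of the reduced reliability of an entire series-parallel graph. For paths with zero lower bounds we find a closed form, which for two edges is the theorem of~\cite{BMMR}. For arbitrary graphs and boxes we obtain an exact recursion instead of a closed form. We then show that the complexity of the envelope is governed by the \emph{width} of the graph, the largest size of a minimal cut between its terminals. Bounded width allows arbitrarily many edges and parallel compositions, as in a long chain of rings.

Section~\ref{sec:def} fixes the notation and the tools that we cite. Section~\ref{sec:main} contains the results: the closed form (Theorem~\ref{thm:path}), the recursion (Theorem~\ref{thm:rec}), the polynomial-time algorithm for bounded width (Theorem~\ref{thm:alg}) and the lower bounds (Theorem~\ref{thm:hard}). Section~\ref{sec:concl} discusses what remains open.

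\section{Definitions and reduced reliabilities}\label{sec:def}

A two-terminal \emph{series-parallel graph} is built from single edges by series compositions $H_1+_SH_2$ and parallel compositions $H_1+_PH_2$. Throughout, $G$ is such a graph, given with its sequence of compositions. It has edge set $E$, and $m=|E|$. Following~\cite{BMMR}, let
\[
f_2(x,y)=x+y-xy,\qquad f_3(x,y)=\frac{xy}{x+y-xy},\qquad f_3(0,0)=0 .
\]
For edge reliabilities $x\in[0,1]^E$, the reduced reliability is defined by
\[
Y_e=x_e,\qquad Y_{H_1+_PH_2}=f_2(Y_{H_1},Y_{H_2}),\qquad Y_{H_1+_SH_2}=f_3(Y_{H_1},Y_{H_2}).
\]
These are the variables $Y_i$ of the model in~\cite{BMMR}. The derivatives $\partial_xf_2=1-y$ and $\partial_xf_3=(y/f_2)^2$ lie in $[0,1]$. Hence $Y_G$ is nondecreasing and $1$-Lipschitz in each coordinate.

When $x>0$ we also use the failure odds $\rho_H=1/Y_H-1$. They satisfy
\begin{equation}\label{eq:odds}
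\rho_{H_1+_SH_2}=\rho_{H_1}+\rho_{H_2},\qquad \rho_{H_1+_PH_2}=\pi(\rho_{H_1},\rho_{H_2}),
\end{equation}
where $\pi(r_1,r_2)=r_1r_2/(1+r_1+r_2)\le\min\{r_1,r_2\}$.

The width $w(G)$ is the largest size of an inclusion-minimal set of edges separating the terminals. Equivalently,
\[
w(e)=1,\quad w(H_1+_SH_2)=\max_i w(H_i),\quad w(H_1+_PH_2)=w(H_1)+w(H_2).
\]

Let $B=\prod_e[L_e,U_e]\subseteq[0,1]^E$, where $L_e=U_e$ is allowed. The concave envelope $\ave f$ of a continuous function $f$ over $B$ is its least concave overestimator. It has the standard descriptions
\begin{equation}\label{eq:env}
\ave f(x)=\max_{\Ex Z=x}\Ex f(Z)=\inf_{a\in\mathbb R^E}\Big\{a\cdot x+\max_{z\in B}\big(f(z)-a\cdot z\big)\Big\},
\end{equation}
where $Z$ ranges over finitely supported random points of $B$. We write
\[
\Phi(a)=\max_{z\in B}\big(Y_G(z)-a\cdot z\big)=\max_{z\in B}\big(\ave Y_G(z)-a\cdot z\big).
\]
Thus $Y_G(z)\le a\cdot z+\Phi(a)$ is the best valid inequality with slope $a$.

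\begin{lemma}\label{lem:dual}
For every $x\in B$, $\ave Y_G(x)=\min_{a\in[0,1]^E}\{a\cdot x+\Phi(a)\}$.
\end{lemma}
\begin{proof}
If $a_e\le0$, the maximum defining $\Phi(a)$ is attained with $z_e=U_e$. In this range, $a\cdot x+\Phi(a)$ depends on $a_e$ only through $a_e(x_e-U_e)$, which is smallest at $a_e=0$. If $a_e\ge1$, the maximum is attained with $z_e=L_e$, and $a_e(x_e-L_e)$ is smallest at $a_e=1$. So the infimum in~\eqref{eq:env} can be restricted to $[0,1]^E$, where it is attained by continuity.
\end{proof}

The \emph{envelope problem} takes as input $G$, a rational box $B$, a rational point $x\in B$ and an integer $N\ge1$. It asks for rational $a$ and $b$ such that
\[
Y_G(z)\le a\cdot z+b\quad\text{for all }z\in B,\qquad a\cdot x+b\le\ave Y_G(x)+2^{-N}.
\]
A solution gives both a valid cut and the value of the envelope to within $2^{-N}$. The \emph{size} $S$ of an instance is $N$ plus the binary length of the other data.

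We use three classical algorithmic results. Polynomials are encoded by listing all their coefficients.
\begin{enumerate}
\item[(T1)] Consider a convex function on a rational box, with a known Lipschitz constant and an oracle that evaluates it to any requested number of bits. A rational point of the box whose value is within $2^{-N}$ of the minimum can be found in oracle time polynomial in $N$ and in the length of these data~\cite[Section~4.3]{GLS}.
\item[(T2)] A first-order formula over the reals, with rational coefficients and a fixed total number of variables, can be converted in polynomial time into an equivalent quantifier-free formula~\cite{Col}, \cite[Chapter~14]{BPR}. In particular, such sentences can be decided in polynomial time.
\item[(T3)] The complex roots of a nonzero univariate integer polynomial can be approximated to within $2^{-N}$ in time polynomial in $N$ and in its length~\cite{Pan}.
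\end{enumerate}

\section{Convexifying the reduction of a series-parallel graph}\label{sec:main}

\subsection{A closed form for paths}

By~\eqref{eq:odds}, the reduced reliability of a path with $n\ge2$ edges is
\[
F(x)=\Big(\sum_{i=1}^n\frac1{x_i}-c\Big)^{-1}
\]
with $c=n-1$, extended continuously by $0$ when a coordinate vanishes. We allow other values of $c$, because fixing an edge at a positive reliability during branching only decreases $c$. If $c$ becomes nonpositive, $F$ is already concave.

\begin{theorem}\label{thm:path}
Let $B=\prod_i[0,U_i]$ with $U_i>0$, and let $0<c<\sum_i1/U_i$. Given $x\in B$ with $x>0$, number the coordinates so that $x_1/U_1\ge\dots\ge x_n/U_n$. Let $j$ be the first index with $\sum_{i\le j}1/U_i\ge c$. Then the concave envelope of $F$ over $B$ is
\begin{equation}\label{eq:closed}
\ave F(x)=\bigg[\Big(\sum_{i\le j}\frac1{U_i}-c\Big)\frac{U_j}{x_j}+\sum_{i>j}\frac1{x_i}\bigg]^{-1}.
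\end{equation}
If a coordinate of $x$ vanishes, then $\ave F(x)=0$.
\end{theorem}
\begin{proof}
The last claim follows from~\eqref{eq:env}, since $x_i=0$ forces $Z_i=0$. Assume $x>0$.

For the upper bound, take any $\theta\in[0,1]^n$ with
\begin{equation}\label{eq:theta}
\sum_i\frac{1-\theta_i}{U_i}=c .
\end{equation}
Then $\theta\ne0$, and we put $h_\theta(z)=(\sum_i\theta_i/z_i)^{-1}$. Every positive $z\in B$ satisfies $\sum_i(1-\theta_i)/z_i\ge c$, so $F(z)\le h_\theta(z)$. The Cauchy--Schwarz inequality gives
\[
\Big(\sum_i\frac{\theta_i}{x_i}\Big)^2\le\Big(\sum_i\frac{\theta_i}{z_i}\Big)\Big(\sum_i\frac{\theta_iz_i}{x_i^2}\Big).
\]
Combining the two bounds, and using continuity on the boundary, we obtain
\begin{equation}\label{eq:cut}
F(z)\le h_\theta(x)^2\sum_i\frac{\theta_i}{x_i^2}\,z_i\qquad\text{for all }z\in B.
\end{equation}
The right side is linear in $z$ and equals $h_\theta(x)$ at $z=x$. Hence $\ave F(x)\le h_\theta(x)$.

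Now choose
\begin{equation}\label{eq:best}
\theta_i=0\ \ (i<j),\qquad\theta_j=U_j\Big(\sum_{i\le j}\frac1{U_i}-c\Big),\qquad\theta_i=1\ \ (i>j).
\end{equation}
The definition of $j$ gives $\theta_j\in[0,1]$. Condition~\eqref{eq:theta} holds, and $h_\theta(x)$ is the right side of~\eqref{eq:closed}.

For the lower bound, let $\lambda=x_j/U_j\in(0,1]$ and $\hat z_i=\min\{U_i,x_i/\lambda\}$. Then $\hat z_i=U_i$ for $i\le j$ and $\hat z_i=x_i/\lambda$ for $i>j$, so $\lambda F(\hat z)=h_\theta(x)$. If $\lambda=1$, then $\hat z=x$ and we are done. Otherwise let $z'=(x-\lambda\hat z)/(1-\lambda)$. Its coordinates are $0$ for $i>j$, and they are $(x_i-\lambda U_i)/(1-\lambda)\in[0,U_i]$ for $i\le j$. Thus $z'\in B$, and
\[
\ave F(x)\ge\lambda F(\hat z)+(1-\lambda)F(z')\ge h_\theta(x).\qedhere
\]
\end{proof}

For $n=2$ and $c=1$ we always have $j=1$, and~\eqref{eq:closed} becomes $x_1x_2/(x_1+x_2-U_1x_2)$. This is \cite[Theorem~1]{BMMR}. More generally, $j=1$ is the case of interpolation along rays from the origin, as in~\cite{BMM}. When $j>1$, the segment from $z'$ to $\hat z$ generally misses the origin. For example, take three edges with $U_i=0.9$. The envelope is $(1/x_3+0.2/x_2)^{-1}$, where $x_3$ is the smallest coordinate and $x_2$ is the middle one.

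Inequality~\eqref{eq:cut} with the weights~\eqref{eq:best} is a supporting cut at $x$, and one sort suffices to find it. The whole envelope can also be imposed at once, using $n$ rotated second-order cones.

\begin{corollary}\label{cor:soc}
In the setting of Theorem~\ref{thm:path}, let $x\in B$ and $y\ge0$. Then $y\le\ave F(x)$ if and only if there are $s\ge0$ and $v\in\mathbb R^n$ such that
\[
y^2\le x_iv_i,\quad s\le U_iv_i\quad(i=1,\dots,n),\qquad\sum_iv_i\le y+cs .
\]
\end{corollary}
\begin{proof}
If $y=0$, take $s=0$ and $v=0$. If $y>0$, either condition implies $x>0$, so we may use $\theta$ from~\eqref{eq:best} and $\lambda,\hat z$ from the previous proof. A solution of the system satisfies
\[
y\ge\sum_i\theta_iv_i+\sum_i(1-\theta_i)\Big(v_i-\frac s{U_i}\Big)\ge\frac{y^2}{\ave F(x)} .
\]
Conversely, let $y\le\ave F(x)$, and put $s=y^2/\lambda$ and $v_i=y^2/(\lambda\hat z_i)$. The first two families of constraints hold because $\lambda\hat z_i\le x_i$ and $\hat z_i\le U_i$. Moreover, $\sum_iv_i-cs=y^2/\ave F(x)\le y$.
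\end{proof}

The relaxation in~\cite{BMMR} applies $\ave f_3$ at each composition of a path, using the interval $[0,Y_H(U)]$ for a subpath $H$. Denote the resulting overestimator by $F^{nest}$. It can be far from the envelope, whichever order of compositions is fixed.

\begin{corollary}\label{cor:gap}
For every sequence of compositions of a path with $n\ge2$ edges,
\[
\frac n3\le\sup_{0<x\le U\le1}\frac{F^{nest}(x)}{\ave F(x)}\le n .
\]
\end{corollary}
\begin{proof}
The concave function $\min\{x,y\}$ overestimates $f_3$, so $F^{nest}(x)\le\min_ix_i\le nF(x)$. This proves the upper bound.

For the lower bound, start from the whole path and repeatedly pass to the larger part of its last composition. We reach a subpath $H$ with $h$ edges, where $n/3<h\le2n/3$. Set $U_i=1$ and $x_i=\varepsilon$ on $H$, and set $U_i=x_i=1/2$ elsewhere.

On the unit square $\ave f_3(x,y)=\min\{x,y\}$, so the nested value of $H$ is $\varepsilon$. At the other compositions we use $\ave f_3\ge f_3$ and the monotonicity of $f_3$. This gives $F^{nest}(x)\ge(1/\varepsilon+n-h)^{-1}$.

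Condition~\eqref{eq:theta} now reads $\sum_{i\in H}\theta_i+2\sum_{i\notin H}\theta_i=n-h+1$. It has a solution in $[0,1]^n$ with $\sum_{i\in H}\theta_i=n/3$. Therefore $\ave F(x)\le h_\theta(x)\le3\varepsilon/n$, and the claim follows as $\varepsilon\to0$.
\end{proof}

\subsection{Envelopes for arbitrary graphs and boxes}\label{sec:rec}

By Lemma~\ref{lem:dual}, describing the envelope amounts to describing $\Phi$ on $[0,1]^E$. Fix $a\in[0,1]^E$.

It is enough to treat positive lower bounds. Indeed, $Y_G(z)-a\cdot z$ is $1$-Lipschitz in each coordinate, being a difference of two nondecreasing functions with that property. For $0<\eta\le1$, replacing $L_e$ and $U_e$ by $\max\{L_e,\eta\}$ and $\max\{U_e,\eta\}$ therefore changes $\Phi(a)$ by at most $m\eta$. So assume $L>0$ and put $M=\sum_e1/L_e\ge m$. By~\eqref{eq:odds}, all failure odds on $B$ lie in $[0,M]$.

For each subgraph $H$ in the sequence of compositions, let $B_H$ be the box of its edges. We put a price $\tau$ on its failure odds and define
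\[
\psi_H(\tau)=\min_{z\in B_H}\big(\tau\rho_H(z)+a\cdot z\big),\qquad\tau\in[0,1],
\]
where the scalar product runs over the edges of $H$. For bounded functions on $[0,1]$, define
\begin{align*}
\psi^\circ(r)&=\sup_{\tau\in[0,1]}\big(\psi(\tau)-\tau r\big),\\
(\psi_1\diamond\psi_2)(\tau)&=\min_{r_1,r_2\in[0,M]}\big(\tau\pi(r_1,r_2)+\psi_1^\circ(r_1)+\psi_2^\circ(r_2)\big).
\end{align*}
The function $\psi_H$ sees only the convex hull of the attainable pairs of odds and cost. The next theorem shows that nothing else about $H$ is needed. The reason is that $\pi$, although not jointly concave, is concave in each argument.

\begin{theorem}\label{thm:rec}
For every series-parallel graph $G$ and every box with $L>0$,
\begin{equation}\label{eq:root}
\Phi(a)=\max_{t\in[0,1]}\big(2t-t^2-\psi_G(t^2)\big).
\end{equation}
The function $\psi_G$ is determined by the rules
\[
\psi_{H_1+_SH_2}=\psi_{H_1}+\psi_{H_2},\qquad\psi_{H_1+_PH_2}=\psi_{H_1}\diamond\psi_{H_2},
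\]
and $\psi_e(\tau)=\tau(1/\zeta-1)+a_e\zeta$. Here $\zeta$ is the point of $[L_e,U_e]$ closest to $\sqrt{\tau/a_e}$, and $\zeta=U_e$ if $a_e=0$.
\end{theorem}
\begin{proof}
For $\rho\ge0$ we have the familiar identity $1/(1+\rho)=\max_{t\in[0,1]}(2t-t^2-t^2\rho)$. Inserting it in the definition of $\Phi$ and exchanging the two maxima gives~\eqref{eq:root}. The rule for an edge is the minimization of a convex function of one variable. The series rule follows from~\eqref{eq:odds}, since $H_1$ and $H_2$ share no edges.

For the parallel rule, we claim that every concave differentiable $g:[0,M]\to\mathbb R$ with $0\le g'\le1$ satisfies
\begin{equation}\label{eq:subst}
\min_{z\in B_H}\big(g(\rho_H(z))+a\cdot z\big)=\min_{r\in[0,M]}\big(g(r)+\psi_H^\circ(r)\big).
\end{equation}
The definitions give $\psi_H^\circ(\rho_H(z))\le a\cdot z$, so the left side is at least the right side. Conversely, fix $r$, let $\sigma=g'(r)$, and let $z$ attain $\psi_H(\sigma)$. By concavity,
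\begin{align*}
g(\rho_H(z))+a\cdot z&\le g(r)+\sigma(\rho_H(z)-r)+a\cdot z\\
&=g(r)+\psi_H(\sigma)-\sigma r\le g(r)+\psi_H^\circ(r).
\end{align*}
This proves~\eqref{eq:subst}.

The derivative
\[
\frac{\partial\pi}{\partial r_1}=\frac{r_2(1+r_2)}{(1+r_1+r_2)^2}
\]
lies in $[0,1]$ and is nonincreasing in $r_1$. By symmetry, \eqref{eq:subst} applies to $\tau\pi$ as a function of either argument. Now write
\[
\psi_{H_1+_PH_2}(\tau)=\min_{z^1\in B_{H_1},\,z^2\in B_{H_2}}\Big(\tau\pi\big(\rho_{H_1}(z^1),\rho_{H_2}(z^2)\big)+a\cdot z^1+a\cdot z^2\Big).
\]
With $z^2$ fixed, \eqref{eq:subst} replaces the minimum over $z^1$ by a minimum over $r_1$. With $r_1$ fixed, it then replaces the minimum over $z^2$ by a minimum over $r_2$. The result is $(\psi_{H_1}\diamond\psi_{H_2})(\tau)$.
\end{proof}

For a path with $n$ edges, the function maximized in~\eqref{eq:root} is piecewise quadratic, with breakpoints among the numbers $\sqrt{a_e}L_e$ and $\sqrt{a_e}U_e$. Sorting and scanning these gives the best cut of slope $a$ exactly, with $O(n\log n)$ arithmetic operations, comparisons and square roots. This covers the positive lower bounds that arise in branch-and-bound.

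\subsection{A polynomial-time algorithm for bounded width}

In general the functions $\psi_H$ are piecewise algebraic, and a sum of many algebraic functions can have exponential degree. Sampling them on a grid would take time exponential in $N$. We avoid both difficulties by converting each function into a piecewise polynomial before adding it to others.

A \emph{spline} will mean a partition of $[0,1]$ into finitely many intervals with rational endpoints, together with a rational polynomial on each interval. Continuity is not required. Yomdin~\cite{Yom} approximates semialgebraic curves with complexity polylogarithmic in the inverse error, by refining geometrically toward their complex singularities; see also~\cite{KN} on computing with piecewise polynomials. The next lemma uses Yomdin's idea, with the control on bit lengths that we need.

\begin{lemma}\label{lem:spline}
Let $\Lambda\ge1$ be an integer. Let $g:[0,1]\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz, with its graph given by a quantifier-free formula with rational coefficients. A spline within $2^{-N}$ of $g$ on $[0,1]$ can be computed in time polynomial in $N$, $\log\Lambda$ and the length of the formula.
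\end{lemma}
\begin{proof}
By bisection and (T2), $g$ can be evaluated at a rational point in time polynomial in the data and the number of bits requested.

Let $Q(\tau,v)$ be the square-free part of the product of the nonzero polynomials in the formula, scaled to have integer coefficients. Near a point where $Q\ne0$, the truth value of the formula is constant. Since a graph has empty interior, $Q(\tau,g(\tau))=0$ on $[0,1]$. In particular, $Q$ has positive degree in $v$. Let $\ell(\tau)$ be its leading coefficient in $v$, and let $\Delta(\tau)$ be the product of $\ell$ and the discriminant in $v$. Then $\Delta$ is a nonzero integer polynomial, computable in polynomial time.

Let $\delta$ be the largest power of $1/2$ with $\Lambda\delta\le2^{-N-1}$. By (T3), approximate each complex root of $\Delta$ to within $\delta$. Call an interval with midpoint $\mu$ and half-length $h$ \emph{good} if all the approximate roots are at distance at least $6h$ from $\mu$. Starting from $[0,1]$, bisect every interval until it is good or has half-length $\delta$. At each level, one root prevents at most seven intervals from being good. The final partition therefore has polynomially many intervals. On an interval with $h=\delta$, we use a constant within $2^{-N-1}$ of $g(\mu)$.

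Now consider a good interval $I$. Since $h\ge\delta$, the disc $|\tau-\mu|<5h$ contains no root of $\Delta$. On this disc the roots of $Q(\tau,\cdot)$ are holomorphic functions that never meet. By continuity, $g$ agrees on $I$ with one of them, which we also call $g$.

On the disc $|\tau-\mu|\le4h$ we have $|\tau|\le3$ and $|\ell(\tau)|\ge\delta^{\deg\ell}$. Cauchy's bound for the roots of a polynomial then gives $|g|\le2^\beta$ on this disc, for a computable and polynomially bounded integer $\beta\ge0$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at $\mu$ is within $2^\beta4^{-d}$ of $g$ on $I$.

Interpolation at $d+1$ equally spaced points of $I$, including its endpoints, has norm at most $2^d$ for the supremum norm. This is because the $i$th Lagrange polynomial is bounded by $\binom di$ on $I$. Compute the values of $g$ at these points to within $4^{-d}$, and interpolate them. The error on $I$ is at most
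\[
(1+2^d)\,2^\beta4^{-d}+2^d4^{-d},
\]
which is below $2^{-N}$ for $d=\beta+N+3$.
\end{proof}

Algorithm~\ref{alg:phi} combines this lemma with Theorem~\ref{thm:rec}.

\begin{algorithm}
\caption{Compute $\Phi(a)$ to within $2^{-N}$, for rational $a\in[0,1]^E$.}\label{alg:phi}
\begin{algorithmic}
\State $\eta\gets2^{-N}/(4m)$
\State Replace $L_e,U_e$ by $\max\{L_e,\eta\},\max\{U_e,\eta\}$, and set $M\gets\sum_e1/L_e$
\For{each $H$ in the sequence of compositions, starting with the edges}
\If{$H$ is an edge $e$}
\State $\tilde\psi_H\gets$ a spline within $\eta$ of $\psi_e$
\ElsIf{$H=H_1+_SH_2$}
\State $\tilde\psi_H\gets\tilde\psi_{H_1}+\tilde\psi_{H_2}$
\ElsIf{$H=H_1+_PH_2$}
\State $\tilde\psi_H\gets$ a spline within $\eta$ of $\tilde\psi_{H_1}\diamond\tilde\psi_{H_2}$
\EndIf
\EndFor
\State \Return a rational number within $\eta$ of $\sup_{t\in[0,1]}\big(2t-t^2-\tilde\psi_G(t^2)\big)$
\end{algorithmic}
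\end{algorithm}

\begin{theorem}\label{thm:alg}
On series-parallel graphs of width at most $k$ and arbitrary boxes, the envelope problem can be solved in time $S^{2^{O(k)}}$. In particular, it is solvable in polynomial time for every fixed $k$.
\end{theorem}
\begin{proof}
We first bound the error of Algorithm~\ref{alg:phi}. Changing one argument of $+$ or $\diamond$ by $\varepsilon$ in the supremum norm changes the result by at most $\varepsilon$. There are at most $2m-1$ approximation steps in the loop, and the compositions form a tree. By Theorem~\ref{thm:rec}, every $\tilde\psi_H$ is thus within $(2m-1)\eta$ of $\psi_H$. Changing the box costs at most $m\eta$, and the last line costs $\eta$. The total error is less than $2^{-N}$.

Next we check that each step is polynomial in the length of its own input. The function $\tilde\psi_{H_1}\diamond\tilde\psi_{H_2}$ is a minimum of affine functions with slopes in $[0,M]$, so it is $M$-Lipschitz. It is within $1$ of $\psi_H$, and $0\le\psi_H\le2M$, so its absolute value is at most $3M$.

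The graph of a spline is a disjunction over its pieces, in two variables. The operation $\diamond$ involves two suprema and one minimum over two variables, and the positive denominator of $\pi$ can be cleared. The graph of $\tilde\psi_{H_1}\diamond\tilde\psi_{H_2}$ is therefore defined by a formula with an absolutely bounded number of variables. Its length is polynomial in $S$ and in the lengths of the two splines. So (T2) and Lemma~\ref{lem:spline} carry out the parallel step in time polynomial in these quantities. The same argument applies to $\psi_e$. The last line is done by bisection and (T2).

It remains to bound the lengths of the splines. Let $S_j$ be the largest length of $\tilde\psi_H$ over subgraphs $H$ of width at most $j$, with $S_0=0$. Such an $H$ consists of at most $m$ blocks in series. Each block is an edge or a parallel composition of two graphs of width at most $j-1$. Hence the spline of each block has length polynomial in $S+S_{j-1}$.

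The spline $\tilde\psi_H$ is the exact sum of the splines of its blocks. Its breakpoints are the union of theirs, its degree is at most their largest degree, and each coefficient is a sum of at most $m$ of their coefficients. Therefore
\[
S_j\le(S+S_{j-1})^C
\]
for an absolute constant $C$. It follows that $S_k\le S^{2^{O(k)}}$, and the running time of Algorithm~\ref{alg:phi} has a bound of the same form. Here $S$ includes the length of $a$.

Finally, the function $a\mapsto a\cdot x+\Phi(a)$ is convex and $1$-Lipschitz in each coordinate. Use (T1), with Algorithm~\ref{alg:phi} as the oracle, to find $a\in[0,1]^E$ whose value is within $2^{-N-1}$ of the minimum. Then compute a rational $b$ with $\Phi(a)\le b\le\Phi(a)+2^{-N-1}$. By Lemma~\ref{lem:dual}, the pair $(a,b)$ solves the envelope problem.
\end{proof}

\subsection{Limits imposed by the width}

We now show that the width cannot be removed from the hypothesis of Theorem~\ref{thm:alg}, nor from the exponent. We reduce from two problems.

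\textsc{Product Partition} asks whether a list of integers, each at least $2$, can be split into two parts of equal product. It is $\mathcal{NP}$-complete by a theorem of Ng, Barketau, Cheng and Kovalyov~\cite{NBCK}, who also applied it to systems reliability.

\textsc{One-in-three SAT} asks for an assignment that makes exactly one literal true in each three-literal clause. The Exponential Time Hypothesis (ETH) implies that, for some $\delta_0>0$, instances with $n$ variables cannot be solved in time $O(2^{\delta_0n})$. This follows from the sparsification lemma~\cite{IPZ} and Schaefer's reduction from 3-SAT~\cite{Sch}, which adds a constant number of variables per clause.

\begin{theorem}\label{thm:hard}
The following hold even if only the value $\ave Y_G(x)$ is required, to within $2^{-N}$.
\begin{enumerate}
\item[(a)] Let $G_1,G_2,\dots$ be any series-parallel graphs such that $w(G_k)\ge k$ and $G_k$ can be constructed in time polynomial in $k$. The envelope problem is $\mathcal{NP}$-hard on these graphs, even with zero lower bounds.
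\item[(b)] Under ETH there is $\alpha>0$ such that, for all sufficiently large $k$, the envelope problem on graphs of width $k$ cannot be solved in time $O(S^{\alpha k})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the function $\gamma(v)=v-1-\log v$ for $v>0$. Integrating $\gamma'(v)=(v-1)/v$ shows that
\begin{equation}\label{eq:gamma}
\gamma(1)=0,\qquad\gamma(v)\ge u^2/4\quad\text{if }0\le u\le1\text{ and }|v-1|\ge u .
\end{equation}

(a) Let $d_1,\dots,d_k$ be an instance of \textsc{Product Partition}. We may assume $\prod_id_i=T^2$ for an integer $T$. Let $G=G_k$, and use the recursion for the width to find a minimal cut $K$ with $w(G)$ edges. Since $f_3(y,1)=y$, induction on the compositions gives
\[
Y_G(z)=1-\prod_{e\in K}(1-z_e)\qquad\text{whenever }z_e=1\text{ for all }e\notin K .
\]
Label $k$ edges of $K$ by $1,\dots,k$, and give them $U_i=1-1/d_i$ and $x_i=U_i/2$. Every other edge gets $U_e=1$, with $x_e=0$ if $e\in K$ and $x_e=1$ if $e\notin K$. All lower bounds are zero.

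In~\eqref{eq:env}, the unlabeled coordinates of $Z$ must equal those of $x$. The function is then multilinear in the labeled coordinates. Conditionally on $Z$, we may round these independently to the ends of their intervals, preserving their means and the value of $\Ex Y_G(Z)$. Consequently,
\[
T\big(1-\ave Y_G(x)\big)=\min\Ex V,\qquad V=\frac T{\prod_{i\in I}d_i},
\]
where $I$ ranges over random subsets of $\{1,\dots,k\}$ containing each index with probability $1/2$. Every such $I$ has $\Ex\log V=0$, so $\Ex V=1+\Ex\gamma(V)$.

If a partition exists, choose either of its parts with probability $1/2$. This shows that the minimum is $1$. If none exists, then $|V-1|\ge1/(T+1)$ always, and by~\eqref{eq:gamma} the minimum is at least $1+1/(4(T+1)^2)$. The two cases are distinguished with $N=O(\log T)$.

(b) Fix $k$ and take an instance of \textsc{One-in-three SAT} with $n$ variables and no repeated clauses. Assign the first primes to the clauses, one to each, and let $T$ be their product. Split the variables into $k$ groups of size at most $\lceil n/k\rceil$. Encode an assignment of one group by the integer that has one factor of a clause's prime for each literal it makes true in that clause. Let
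\[
A_j=\{d_{j0}<d_{j1}<\dots<d_{jn_j}\}
\]
be the set of integers obtained from group $j$. The instance is satisfiable exactly when $T=\prod_js_j$ for some $s_j\in A_j$. Let $D$ be the largest element of these sets, and put $\kappa=1/(40kTD^{k+1})$.

Let $G$ consist of $k$ paths in parallel, so that $w(G)=k$. Path $j$ has $n_j+1$ edges. We parametrize the box by $u_{ji}\in[0,1]$, for $1\le i\le n_j$, through
\[
z_{j0}=1-\kappa d_{j0},\qquad z_{ji}=1-\kappa(d_{ji}-d_{j,i-1})u_{ji}.
\]
Define the affine functions
\[
s_j=d_{j0}+\sum_i(d_{ji}-d_{j,i-1})u_{ji},\qquad g_j=\log d_{j0}+\sum_iu_{ji}\log\frac{d_{ji}}{d_{j,i-1}} .
\]
The failure probabilities on path $j$ add up to $\sigma=\kappa s_j\le\kappa D<1$. Its failure odds therefore lie between $\sigma$ and $\sigma/(1-\sigma)$. So one minus its reduced reliability lies between $\sigma(1-\sigma)$ and $\sigma$. Multiplying over the paths gives
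\begin{equation}\label{eq:lin}
\Big|\kappa^{-k}\big(1-Y_G(z)\big)-\prod_js_j\Big|\le k\kappa D^{k+1}=\frac1{40T}.
\end{equation}

Consider $\nu=\min_u\big(\prod_js_j-T\sum_jg_j\big)$. For a fixed value of $s_j$, the largest $g_j$ is obtained by raising $u_{j1},u_{j2},\dots$ in this order, because the logarithm is concave. This largest value is the piecewise linear interpolant of the logarithm on $A_j$, evaluated at $s_j$. After this substitution, the objective is affine in each $s_j$ between consecutive points of $A_j$. Its minimum is thus attained with $s_j\in A_j$ for all $j$, and
\[
\nu=T-T\log T+T\min_{s_j\in A_j}\gamma\Big(\frac1T\prod_js_j\Big).
\]
By~\eqref{eq:gamma}, the last term is $0$ if the instance is satisfiable and at least $1/(4T)$ otherwise.

Round the logarithms to rationals so that $T\sum_jg_j$ changes by at most $1/(40T)$ on the box. Write the rounded function as $b-\kappa^{-k}a\cdot z$, with $a$ and $b$ rational. By~\eqref{eq:lin}, the number
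\[
\min_{z\in B}\Big(\kappa^{-k}\big(1-Y_G(z)+a\cdot z\big)-b\Big)=\kappa^{-k}\big(1-\Phi(a)\big)-b
\]
is within $1/(20T)$ of $\nu$. Hence computing $\Phi(a)$ to within $\kappa^k/(40T)$ decides the instance.

Now $\Phi(a)$ is the maximum over $B$ of the concave function $\ave Y_G(z)-a\cdot z$, which is Lipschitz by Lemma~\ref{lem:dual}. By (T1), it can be computed from polynomially many values of the envelope, each of polynomial size. Our data have length $2^{n/k}n^{O(1)}$. An algorithm with running time $O(S^{\alpha k})$ would therefore solve \textsc{One-in-three SAT} in time $2^{C(\alpha+1/k)n}n^{O_k(1)}$, with $C$ an absolute constant. This contradicts ETH when $\alpha=\delta_0/(2C)$ and $k>2C/\delta_0$.
\end{proof}

\begin{remark}
Consider a class of series-parallel graphs that is closed under taking two-terminal series-parallel minors. If its width is unbounded, contracting the two sides of a large minimal cut and deleting surplus edges shows that it contains every bundle of parallel edges. Unless $\mathcal P=\mathcal{NP}$, Theorems~\ref{thm:alg} and~\ref{thm:hard} therefore show that the envelope problem is polynomial on such a class if and only if its width is bounded.
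\end{remark}

\section{Conclusions and further extensions}\label{sec:concl}

The two-edge envelope of~\cite{BMMR} is the first case of a formula for paths of every length. For such paths, the cuts~\eqref{eq:cut} or the cones of Corollary~\ref{cor:soc} can be added directly to the existing model, and Theorem~\ref{thm:rec} supplies exact cuts after branching has raised the lower bounds. For general series-parallel graphs, the width determines whether the envelope can be computed to high precision in polynomial time.

We have not tested these relaxations computationally. Theorem~\ref{thm:alg} relies on quantifier elimination and the ellipsoid method, so it should be read as a complexity result. Its exponent is $2^{O(k)}$, while Theorem~\ref{thm:hard} only forces $\Omega(k)$, and we do not know the true order. The lower bounds concern exponentially small errors and do not exclude methods polynomial in the inverse error. Finally, our results treat the reduced reliability alone. Convexifying it jointly with the correction factors of the series reductions, and treating the $K$-terminal reductions of~\cite{SW}, are natural next steps.

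\end{document}
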